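# AN ELEMENTARY PROOF OF RANK-ONE RECOVERY FOR SUM SECRECY RATE MAXIMIZATION IN FULL-DUPLEX TWO-WAY RELAY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a full-duplex two-way amplify-and-forward relay that has more receive than transmit antennas and jams a single-antenna eavesdropper with artificial noise (AN), with no direct links. Li and Han maximize the sum secrecy rate by semidefinite relaxation (SDR) and attach a recovery problem to a stationary point of the SDR. Their main theorem states that, if the recovery problem has an optimal solution with nonzero AN, then it has a rank-one optimal solution that is a Karush-Kuhn-Tucker (KKT) solution of the original problem. We prove this for all channels by elementary linear algebra. The proof also shows that the SDR has the same optimal value as the original problem, with no hypothesis on the AN. An example shows that the theorem must be read as an existence statement: the KKT conclusion can fail for an arbitrarily prescribed optimal solution.

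***Index Terms***— physical-layer security, full-duplex relay, semidefinite relaxation, rank-one recovery

## 1. INTRODUCTION

Sum secrecy rate maximization (SSRM) for a two-way relay is nonconvex. Li and Han [1] apply difference-of-concave (DC) programming to its SDR, and their Theorem 1 converts a limit point into a KKT solution of the SSRM problem. The proof is omitted in [1], where it is described as combining the rank reduction of Huang and Palomar [2] with auxiliary problems that connect three KKT systems.

The difficulty is that the KKT conditions involve seven quantities: three signal powers, three noise powers and the relay power. The recovery problem has only four constraints, and a rank count that preserves all seven quantities allows rank two. The closest later work, by Li, Ma and Han [3], preserves all the relevant quantities in a different model and obtains rank two, which it implements by Alamouti coding. We know of no complete published proof of the rank-one statement.

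In this work, we use one nonnegative linear function, the Lagrangian slack, in place of the auxiliary problems. Its zeros satisfy a linear equation. A determinant identity then shows that two beamformers solving this equation can be merged into one. No rank bound, duality theorem or constraint qualification is needed.

Several ingredients are borrowed. Preserving all received powers to retain stationarity is the strategy of [3]. The merging step is the $2\times2$ case of the usual rank-reduction step [2, 4], and moving surplus covariance into the AN is a standard device. For two-way relays without an eavesdropper, restriction to the span of the channels appears in [5], and phase rotation to real coefficients in [6]. The new step is Lemma 1, which treats three channel vectors; these cannot in general be made real by phase rotations.

Our contributions are as follows. 1) We prove the existence statement of [1, Theorem 1] under its nonzero-AN hypothesis alone. 2) We show that the SDR of this model is tight even without that hypothesis. 3) We show that the stronger reading of the theorem, in which any optimal AN covariance may be prescribed, is false.

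## 2. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. The relay has $N$ transmit antennas, $M>N$ receive antennas, noise variance $\sigma_R^2>0$ and AN covariance $Q$. It cancels self-interference by using an amplification matrix $\sigma_R^{-1}VU_0^H$, where $V\in\mathbb C^{N\times m}$ and the columns of $U_0$ are an orthonormal basis of $\ker H_{RR}^H$. Let $h_1,h_2,h_3$ be the channels from the relay to Alice, Bob and Eve, and put

$$a=\frac{\sqrt{p_A}}{\sigma_R}U_0^Hh_{AR},\qquad b=\frac{\sqrt{p_B}}{\sigma_R}U_0^Hh_{BR},\qquad G=aa^H+bb^H .$$

The signal, noise and relay powers are the seven Hermitian forms

$$\begin{gathered}s_1=|h_1^HVb|^2,\qquad s_2=|h_2^HVa|^2,\qquad s_3=h_3^HVGV^Hh_3,\\ n_i=\|h_i^HV\|^2\ \ (i=1,2,3),\qquad p=\mathrm{Tr}\big(V(I+G)V^H\big).\end{gathered}$$

The variable of [1] is $w=\mathrm{vec}\big(V(I+G)^{1/2}\big)$, so that $\|w\|^2=p(V)$. For $x=(\mathcal W,Q)$ with $\mathcal W=\sum_kw_kw_k^H$, let $V_k$ correspond to $w_k$ and define the linear functions

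$$s_i(x)=\sum_ks_i(V_k),\qquad n_i(x)=\sum_kn_i(V_k)+h_i^HQh_i,\qquad p(x)=\mathrm{Tr}\,\mathcal W+\mathrm{Tr}\,Q .$$

Set $(\alpha_i,\beta_i)=(s_i+n_i,\,n_i)$ for $i=1,2$, and $(\alpha_3,\beta_3)=(n_3,\,s_3+n_3)$. The sum secrecy rate is $\phi=f-g$, where

$$f=\sum_{i=1}^3\log(c_i+\alpha_i),\qquad g=\sum_{i=1}^3\log(c_i+\beta_i),$$

and the constants $c_i>0$ collect receiver noise and residual self-interference. The SSRM problem and its SDR are

$$\max_{w,\ Q\succeq0}\ \phi(ww^H,Q)\quad\text{s.t.}\quad\|w\|^2+\mathrm{Tr}\,Q\le P_R, \tag{1}$$

$$\max_{x\in\mathcal D}\ \phi(x),\qquad\mathcal D=\{(\mathcal W,Q):\ \mathcal W\succeq0,\ Q\succeq0,\ p\le P_R\}. \tag{2}$$

A feasible $(w,Q)$ is a *KKT solution* of (1) if, for some $\lambda\ge0$ and with gradients taken at $(ww^H,Q)$,

$$(\lambda I-\nabla_{\mathcal W}\phi)w=0,\quad\lambda I-\nabla_Q\phi\succeq0,\quad(\lambda I-\nabla_Q\phi)Q=0,\quad\lambda(P_R-p)=0. \tag{3}$$

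A point $\bar x\in\mathcal D$ is *stationary* for (2) if it maximizes $\langle\nabla\phi(\bar x),\cdot\rangle$ over $\mathcal D$.

The DC iteration takes $x^{k+1}$ to maximize over $\mathcal D$ the concave minorant $\tilde\phi(\cdot\,;x^k)$ obtained by linearizing $g$ at $x^k$. Each limit point $\bar x$ is stationary, by the following standard argument (cf. [7]). We have $\phi(x^{k+1})\ge\tilde\phi(x;x^k)$ for all $x\in\mathcal D$, so $\phi(x^k)$ increases to $\phi(\bar x)$. In the limit, $\bar x$ maximizes $\tilde\phi(\cdot\,;\bar x)$, whose gradient at $\bar x$ is $\nabla\phi(\bar x)$.

The recovery problem at $\bar x$ is

$$\max_{\mathcal W\succeq0,\ Q\succeq0}\ \langle\nabla f(\bar x),x\rangle\quad\text{s.t.}\quad\beta_i(x)=\beta_i(\bar x)\ \ (i=1,2,3),\quad p(x)=p(\bar x). \tag{4}$$

Problems (1), (2) and (4) are problems (3), (4) and (6) of [1]. Here "rank-one" means of the form $ww^H$.

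## 3. A DIRECT APPROACH TO RANK-ONE RECOVERY

**Theorem 1** *Let $\bar x$ be a stationary point of (2), for instance a limit point of the DC iteration. Suppose that (4) has an optimal solution with nonzero AN covariance. Then (4) has an optimal solution $(\hat w\hat w^H,\hat Q)$ such that $(\hat w,\hat Q)$ is a KKT solution of (1). More precisely:*

1. *The point $\bar x$ is optimal for (4). For every optimal $x=(\mathcal W,Q)$ there is an optimal $(\hat w\hat w^H,\hat Q)$ with the same values of all $\alpha_i$ and $\beta_i$. If $a$ and $b$ are nonzero, one can take $\hat Q=Q$.*
2. *This $(\hat w,\hat Q)$ is a KKT solution of (1) whenever $\alpha_i(x)=\alpha_i(\bar x)$ for $i=1,2,3$, and in particular when $x=\bar x$.*

The condition in part 2 cannot be dropped; see Section 5.

To prove the theorem, let $\lambda$ be the least nonnegative number for which

$$Y=\lambda I-\nabla_{\mathcal W}\phi(\bar x)\succeq0,\qquad Z=\lambda I-\nabla_Q\phi(\bar x)\succeq0 .$$

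Define the slack

$$\Lambda(x)=\lambda p(x)-\langle\nabla\phi(\bar x),x\rangle=\mathrm{Tr}(Y\mathcal W)+\mathrm{Tr}(ZQ),$$

which is nonnegative on positive semidefinite pairs. The maximum of $\langle\nabla\phi(\bar x),\cdot\rangle$ over $\mathcal D$ is $\lambda P_R$. Stationarity therefore gives

$$0\le\Lambda(\bar x)=\lambda\big(p(\bar x)-P_R\big)\le0. \tag{5}$$

The following result is proved in Section 4.

**Proposition 1** *Let $x=(\mathcal W,Q)$ be a positive semidefinite pair with $\Lambda(x)=0$. There is a positive semidefinite pair $\hat x=(\hat w\hat w^H,\hat Q)$ with the same $s_i,n_i$ and with $p(\hat x)\le p(x)$. Equality holds if $\lambda>0$ or $Z$ is singular. If $a$ and $b$ are nonzero, then $\hat Q=Q$.*

*Proof of Theorem 1.* Both $p$ and $\langle\nabla g(\bar x),\cdot\rangle$ are constant on the feasible set of (4), so the objective there is a constant minus $\Lambda$. By (5), the optimal solutions are exactly the feasible points with $\Lambda=0$, and $\bar x$ is one of them. Each satisfies $ZQ=0$, so the hypothesis makes $Z$ singular. Proposition 1 now preserves all seven powers. These determine the constraints and the objective of (4), which proves part 1.

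In part 2, $\hat x$ has the same $\alpha_i,\beta_i,p$ as $\bar x$. Hence $\nabla\phi(\hat x)=\nabla\phi(\bar x)$ and $\Lambda(\hat x)=0$. The latter gives $Y\hat w=0$ and $Z\hat Q=0$. Together with (5), these are the conditions (3). ∎

**Corollary 1** *With no hypothesis on the AN, every stationary point of (2) yields a KKT solution of (1) with the same sum secrecy rate. In particular, (1) and (2) have the same optimal value.*

*Proof.* Apply Proposition 1 to $\bar x$. The power can drop only if $\lambda=0$, so $\lambda p$ and $\Lambda$ are unchanged, and (3) follows as above. For the last assertion, take $\bar x$ to be a maximizer of (2). ∎

## 4. MERGING THE BEAMFORMERS

Write bars for values at $\bar x$, and put

$$\nu_i=\frac1{c_i+\bar n_i+\bar s_i}>0,\qquad\mu_i=\frac{\nu_i\bar s_i}{c_i+\bar n_i}\ge0 .$$

Differentiating $\phi$ gives

$$\Lambda=\lambda p-(\nu_1s_1-\mu_1n_1)-(\nu_2s_2-\mu_2n_2)+(\nu_3s_3-\mu_3n_3).$$

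Thus $Z=\lambda I+\mu_1h_1h_1^H+\mu_2h_2h_2^H-\mu_3h_3h_3^H$. With $K=\lambda I+\nu_3h_3h_3^H$, the slack of a single beamformer is the nonnegative form

$$\Lambda(V)=\mathrm{Tr}\big(V^H(ZV+KVG)\big)-\nu_1s_1(V)-\nu_2s_2(V). \tag{6}$$

By Cauchy–Schwarz, $\bar s_1\le\|b\|^2\bar n_1$ and $\bar s_2\le\|a\|^2\bar n_2$. Therefore

$$\mu_1<\nu_1\|b\|^2\ \text{ if }b\ne0,\qquad\mu_2<\nu_2\|a\|^2\ \text{ if }a\ne0. \tag{7}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal H=\mathrm{span}\{h_1,h_2,h_3\}$ and $\mathcal S=\mathrm{span}\{a,b\}$. Both $Z$ and $K$ map $\mathcal H$ into itself.

**Claim 1** *Suppose $a$ and $b$ are nonzero. If $v\in\mathcal H$, $Zv=0$ and $h_3^Hv=0$, then $v=0$.*

*Proof.* From $v^HZv=0$ we get $\lambda v=0$, so $Kv=0$. Then (6), applied to $vb^H$ and $va^H$, forces $h_1^Hv=h_2^Hv=0$. So $v$ is orthogonal to $\mathcal H$. ∎

### 4.1. A Dimension Bound

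Since $\Lambda(V)$ is a nonnegative form, $\mathcal N=\{V:\ V=\Pi V\Pi',\ \Lambda(V)=0\}$ is a linear space. Call $\bar x$ *exceptional* if $\lambda=0$ and $Z$ is nonsingular on $\mathcal H$.

**Lemma 1** *On any two-dimensional subspace of $\mathcal N$, the six forms $s_i,n_i$ span a real space of dimension at most three. Unless $\bar x$ is exceptional, so do all seven forms.*

*Proof.* If $\dim\mathcal S=1$, each $s_i$ is a multiple of $n_i$ on $\mathcal N$. Then $\Lambda=0$ is a linear relation among $n_1,n_2,n_3,p$, nontrivial by (7), and we are done.

Let $\dim\mathcal S=2$. Multiplying $a$, $b$ or an $h_i$ by a phase changes none of the forms. We may thus choose an orthonormal basis of $\mathcal S$ in which $a,b$ are real and $G=\mathrm{diag}(r_1,r_2)\succ0$. If $a\perp b$, we take the basis along $a$ and $b$. Since $G=[a\ b][a\ b]^T$, we have $[a\ b]^TG^{-1}[a\ b]=I$, so

$$a_1b_1/r_1+a_2b_2/r_2=0. \tag{8}$$

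Regard $V\in\mathcal N$ as two columns $v_1,v_2\in\mathcal H$. By Claim 1, $P_j=Z+r_jK$ is positive definite on $\mathcal H$. From now on it is treated as an operator on $\mathcal H$. As $V$ minimizes (6), the gradient of (6) vanishes at $V$, which gives

$$v_j=P_j^{-1}(\xi b_jh_1+\eta a_jh_2),\qquad\xi=\nu_1h_1^HVb,\quad\eta=\nu_2h_2^HVa. \tag{9}$$

Hence $(\xi,\eta)$ determines $V$, and is a coordinate system on our two-dimensional subspace. Real symmetric $2\times2$ matrices form a three-dimensional space, so it suffices to show that the forms have real coefficients in $(\xi,\eta)$.

*Two immediate cases.* If $a\perp b$, one column depends only on $\xi$ and the other only on $\eta$. All seven forms are then combinations of $|\xi|^2$ and $|\eta|^2$.

Next, rotate $h_1,h_2$ so that $h_3^Hh_1$ and $h_2^Hh_3$ are real. Let $\kappa$ be their product, and let $\gamma=h_2^Hh_1$. If $\kappa=0$, one phase is still free, and we use it to make $\gamma$ real. If $\gamma$ is real, all the $h_i$ are real in some orthonormal basis of $\mathcal H$, and (9) makes all seven forms real.

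*The remaining case.* Suppose $a^Tb\neq0$, $\kappa\ne0$ and $\gamma\notin\mathbb R$. Then $r_1\ne r_2$ by (8). Also $h_1,h_2$ are independent, since otherwise their ratio, and hence $\gamma$, would be real. So $d=\dim\mathcal H$ is 2 or 3.

If $d=3$, then $\lambda>0$. Otherwise a vector $v\perp h_2,h_3$ with $h_1^Hv=1$ would give $\Lambda(vb^H)=\|b\|^2(\mu_1-\nu_1\|b\|^2)<0$.

Put $\lambda_j=\lambda(1+r_j)$ and $\delta_j=\nu_3r_j-\mu_3$, so that

$$P_j=\lambda_jI+\delta_jh_3h_3^H+\mu_1h_1h_1^H+\mu_2h_2h_2^H .$$

In the following bordered determinant, column and row operations remove the last two terms of $P_j$:

$$\begin{aligned}\det(P_j)\,h_2^HP_j^{-1}h_1&=-\det\begin{pmatrix}P_j&h_1\\h_2^H&0\end{pmatrix}=h_2^H\,\mathrm{adj}(\lambda_jI+\delta_jh_3h_3^H)\,h_1\\&=\lambda_j^{d-2}\big[(\lambda_j+\delta_j\|h_3\|^2)\gamma-\delta_j\kappa\big].\end{aligned} \tag{10}$$

Here $\lambda_j^0=1$. The real numbers $t_j=a_jb_j\lambda_j^{d-2}/\det P_j$ are not both zero.

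Taking $(\xi,\eta)=(1,0)$ in (9) gives $0=h_2^HVa=\sum_ja_jb_j\,h_2^HP_j^{-1}h_1$. Substitute (10). Since $\gamma$ and $\kappa$ are independent over $\mathbb R$, we obtain

$$t_1\delta_1+t_2\delta_2=0,\qquad t_1\lambda_1+t_2\lambda_2=0 .$$

As $\delta_1\ne\delta_2$, the first equation forces $t_1+t_2\ne0$. As $\nu_3\lambda_j-\lambda\delta_j=\lambda(\nu_3+\mu_3)$ for both $j$, the two equations then force $\lambda=0$. Hence $d=2$ and $K$ has rank one.

If $Z$ were singular on $\mathcal H$, then $\det(Z+rK)$ would be proportional to $r$, and (8) would give $t_1+t_2=0$. So $\bar x$ is exceptional, and only the six forms remain to be treated.

Choose the phases of $h_1,h_2$ anew so that $h_3$ is a real combination of them. With $H=[h_1\ h_2]$, we have $P_j=HS_jH^H$ for a real matrix $S_j$. By (9), $H^Hv_j=S_j^{-1}(\xi b_j,\eta a_j)^T$. Thus every $h_i^Hv_j$ is a real combination of $\xi$ and $\eta$, and the six forms are real. ∎

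### 4.2. Proof of Proposition 1

Write $\mathcal W=\sum_kw_kw_k^H$, and split each $V_k$ according to

$$V=\Pi V\Pi'+\Pi V(I-\Pi')+(I-\Pi)V .$$

Each of the seven forms is the sum of its values on the three parts, and hence so is $\Lambda$. Since $\Lambda\ge0$ and $\Lambda(x)=0$, every part has zero slack. It suffices to replace the parts of each type by one matrix of that type. The sum of the three resulting matrices then corresponds to $\hat w$.

*First type.* These parts lie in $\mathcal N$, and we merge them two at a time. Proportional matrices merge by scaling.

For independent $U_1,U_2$, write each form as $\psi(y_1U_1+y_2U_2)=y^HM_\psi y$. Hermitian $2\times2$ matrices form a four-dimensional real space. By Lemma 1, some Hermitian $\Delta\neq0$ therefore satisfies $\mathrm{Tr}(M_\psi\Delta)=0$ for the six forms, and also for $p$ unless $\bar x$ is exceptional.

Choose the sign of $\Delta$ so that $\mathrm{Tr}(M_p\Delta)\le0$. Since $M_p\succ0$, the matrix $\Delta$ has a negative eigenvalue, and we scale its least eigenvalue to $-1$. Then $I+\Delta=yy^H$ for some $y$, and $U=y_1U_1+y_2U_2\in\mathcal N$ satisfies

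$$\psi(U)=\psi(U_1)+\psi(U_2)+\mathrm{Tr}(M_\psi\Delta).$$

So the $s_i,n_i$ are preserved. The power does not increase, and it can drop only if $\bar x$ is exceptional.

*Second type.* Such a part $U$ has $UG=0$, so it acts exactly as AN with covariance $UU^H$. These parts can always be moved into $Q$.

If $a$ and $b$ are nonzero, the move is unnecessary. By (6), the columns of $U$ lie in $\mathcal H\cap\ker Z$, which has dimension at most one by Claim 1. The matrices $UU^H$ are then proportional, and the parts merge by scaling.

*Third type.* These parts contribute only to $p$, and they vanish if $\mathcal H=\mathbb C^N$. If $\mathcal H\ne\mathbb C^N$, one suitably scaled matrix of this type supplies their power together with any power lost above.

The total power can thus drop only if $\bar x$ is exceptional and $\mathcal H=\mathbb C^N$. In that case $\lambda=0$ and $Z$ is nonsingular. ∎

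## 5. A NUMERICAL EXAMPLE AND CONCLUSIONS

The wording of [1, Theorem 1] can also be read as saying that *every* optimal AN covariance $\hat Q\ne0$ of (4) extends to an optimal pair $(\hat w\hat w^H,\hat Q)$ satisfying the KKT conditions. This stronger assertion is false, even when all optimal solutions have nonzero AN.

Take $N=1$, $M=3$, $m=2$ and

$$h_1=h_2=h_3=1,\quad a=(4,0)^T,\quad b=(0,5)^T,\quad c_1=c_2=3,\quad c_3=1,\quad P_R=22 .$$

Then all the $n_i$ equal $n=Q+s_1/25+s_2/16$, while $s_3=s_1+s_2$ and $p=n+s_1+s_2$. The objective is

$$\phi=\log\frac{(3+n+s_1)(3+n+s_2)(1+n)}{(3+n)^2(1+n+s_1+s_2)} .$$

Let $\bar x$ have $(s_1,s_2,n)=(10,10,2)$. All three partial derivatives of $\phi$ there equal $\frac1{15}-\frac1{23}>0$, and $p(\bar x)=P_R$. So $\bar x$ is stationary and $\Lambda\equiv0$. The constant sequence $\bar x$ is a run of the DC iteration.

Every feasible point of (4) is now optimal, and the constraints read $n=2$ and $s_1+s_2=20$. Thus all optimal solutions have $Q\ge3/4$, and $Q$ determines $(s_1,s_2)$. The choice $V=(1,2/5)$, $\hat Q=21/25$ is optimal, with $(s_1,s_2)=(4,16)$.

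When $s_1,s_2,Q>0$, the conditions (3) require $\partial\phi/\partial s_1=\partial\phi/\partial s_2$, that is, $s_1=s_2$. Hence no rank-one optimal solution with $\hat Q=21/25$ is a KKT solution of (1).

To conclude, rank one and optimality for the recovery problem do not by themselves imply the KKT conditions. It suffices to preserve the individual signal and noise powers of the stationary point as well. In the model of [1], and under its nonzero-AN hypothesis, Lemma 1 shows that a single beamformer can always do so at the same relay power.
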